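# The Exact Optimal Rate of Partitioned Descent for Smooth Convex Perturbations of a Quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best possible linear rate for minimising a strongly convex quadratic plus a smooth convex function, when $s$ matrix-vector products are spent per gradient of the nonquadratic term. The rate is given for all parameter values by a formula in the Jacobi elliptic sine. An explicit partitioned method attains it, and no deterministic method with a prescribed order of evaluations does better. In particular, the conjugate gradient rate is retained exactly for perturbations whose smoothness constant is as large as a quarter of the largest eigenvalue. The guarantee for partitioned Runge-Kutta Chebyshev descent requires that constant to be of the order of the smallest eigenvalue.

**Keywords:** partitioned methods, strongly convex optimisation, oracle complexity, elliptic functions

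## 1 Introduction

Many objective functions combine a stiff quadratic term with a nonlinear term whose gradient is costly. We seek the minimiser $x_*$ of
$$
f(x)=\tfrac12x^TAx+g(x),\qquad x\in\mathbb R^d. \tag{1.1}
$$
Throughout, $A$ is symmetric with spectrum in $[\ell,L]$, where $0<\ell<L$, and $g$ is convex with $\beta$-Lipschitz gradient, where $\beta>0$. We write $\kappa=L/\ell$.

The gradient flow $\dot x=-Ax-\nabla g(x)$ suggests a partitioned scheme, in which a step uses one evaluation of $\nabla g$ and $s$ products with $A$. Eftekhari, Vandereycken, Vilmart and Zygalakis [1] introduced such a scheme, the partitioned Runge-Kutta Chebyshev descent method (PRKCD). Its benchmark is the conjugate gradient rate for function values,
$$
c_{opt}(\kappa)=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .
$$
Proposition 3 of [1] shows that the contraction factor of PRKCD exceeds that of the unperturbed scheme by at most a factor $1+\gamma$, provided $\beta<C(\eta)\gamma\ell$. Here $\eta$ is a damping parameter. For the damping suggested there and large $\kappa$, convergence is guaranteed only for $\beta\lesssim0.83\,\ell$.

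**Contributions.** We remove the restriction on $\beta$ and find the optimal rate for every $s$. Put
$$
q=\frac{\ell}{\ell+\beta},\qquad k^2=\frac{\ell(L+\beta)}{L(\ell+\beta)}\in(q,1).
$$
Let $\operatorname{sn}$ be the Jacobi elliptic sine with modulus $k$ and quarter period $K$, and define $\omega\in(0,K)$ by $k\operatorname{sn}\omega=\kappa^{-1/2}$. We prove that the optimal factor per step, for the distance to $x_*$, is
$$
\rho=\max\{1-\sqrt q,\ \sigma_s\},\qquad
\sigma_s=\frac{1-k\operatorname{sn}(\min\{s\omega,K\})}{1+k\operatorname{sn}(\min\{s\omega,K\})}. \tag{1.2}
$$
More precisely, the minimax error after $n$ gradients and $sn$ products lies between $\frac{\kappa-1}{2\kappa}\rho^n$ and $\sqrt8\,\rho^n$ (Proposition 3). Two sharp thresholds follow.

- With $s=1$, the rate $c_{opt}(\kappa)$ is attainable if and only if $\ell+\beta\le(\sqrt L+\sqrt\ell)^2/4$.
- When $\ell\ll\beta\ll L$, about $\frac\pi6\sqrt{L/\beta}$ products per gradient are necessary and sufficient for the factor $1-\sqrt q$. Further products do not improve the rate.

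Several lines of work bear on (1.1). Accelerated gradient sliding [2], see also [3], needs $O(q^{-1/2}\log\frac1\varepsilon)$ gradients and $O(\sqrt\kappa\log\frac1\varepsilon)$ products for accuracy $\varepsilon$ when $\beta\lesssim L$. These bounds do not require the stiff term to be quadratic, but they determine the exponent of the rate only up to a constant factor.

Exact rates are known when $f$ is a single black box. The triple momentum method [4] and ITEM [5] then give the factor $1-\sqrt{\ell/(L+\beta)}$, which is optimal for general smooth strongly convex functions [6]. For large $\kappa$ and $\beta\le L/4$, formula (1.2) with $s=1$ at least doubles this exponent at the same cost. The asymptotic rate for $C^2$ functions is improved in [7], and the sensitivity of Chebyshev methods to Hessian variation is studied in [8].

The closest composite result is Prox-ITEM [9]. On (1.1) it achieves $1-\sqrt q$ per gradient, at the price of an exact linear solve with a shift of $A$ in each step. Our method replaces that solve by the least possible number of products. To our knowledge, the exact trade-off (1.2) is new.

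Section 2 describes the method. Section 3 gives a lower bound on quadratic problems, and Section 4 gives the convergence and optimality results. Section 5 evaluates the rate in two examples. All proofs are in the appendix.

## 2 Elliptic partitioned descent

Write $M=L-\ell$ and $B=A-\ell I$, so that $0\preceq B\preceq MI$. The minimiser satisfies $\ell x_*+\nabla g(x_*)+Bx_*=0$. The method therefore keeps estimates $u$ of $\nabla g(x_*)$ and $v$ of $Bx_*$, and always estimates $x_*$ by
$$
x=-(u+v)/\ell. \tag{2.1}
$$
Its Lyapunov function has one part for $g$ and one for $B$, the latter with a variable weight $a^2$. As the appendix shows, one product with $B$ raises $a$ to $a'$ without changing the Lyapunov function when
$$
M(a'-a)^2+\beta(1-aa')^2=4\ell\,aa'. \tag{2.2}
$$
The $s$ internal stages carry the weight from $\rho$ to $1/\rho$. One gradient of $g$ then returns the weight to $\rho$ and contracts the Lyapunov function by $\rho^2$.

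Symmetric biquadratic relations such as (2.2) are classically parametrised by elliptic functions [10, §15.10]. Let $\psi(\theta)=\operatorname{artanh}(k\operatorname{sn}\theta)$ for $|\theta|\le K$, and $\psi(\theta)=\psi(K)$ for $\theta>K$. Then $\sigma_s=e^{-2\psi(s\omega)}$. On $[0,K]$ we have
$$
\psi'(\theta)=k\operatorname{cn}\theta/\operatorname{dn}\theta=k\operatorname{sn}(K-\theta). \tag{2.3}
$$
Thus $\psi$ is nondecreasing and concave on $[0,\infty)$, and strictly concave on $[0,K]$.

If $s\omega<K$, define $a_j=e^{\psi((2j-s)\omega)}$ for $0\le j\le s$. These numbers satisfy $a_0^2=\sigma_s$ and $a_{s-j}=1/a_j$, and consecutive ones solve (2.2) by Lemma A.1. For $1\le j\le s$, set
$$
\nu_j=\tfrac\beta2(1-a_{j-1}a_j),\qquad \mu_j=-\ell-\nu_j,\qquad \chi_j=\tfrac M2(a_j-a_{j-1})-a_j\mu_j. \tag{2.4}
$$
With $m_A=L/M$ and $m_g=1+\ell/\beta$, the gradient stage uses
$$
\begin{aligned}
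\epsilon&=m_g\rho(2-\rho)-1,&\delta&=4\rho m_Am_g-(1+\rho)^2,\\
c_u&=1-\rho+2\rho m_A\epsilon/\delta,&c_v&=-(1+\rho)\epsilon/\delta .
\end{aligned}\tag{2.5}
$$
The appendix shows that $\chi_j>0$ and $\delta>0$.

If $\sigma_s<1-\sqrt q$, the method first enlarges $L$ until $\sigma_s=1-\sqrt q$. This is possible because $\sigma_s$ is continuous in $L$ and tends to $1$ as $L\to\infty$, and it leaves $\rho$ unchanged. The method thus always runs with $\sigma_s=\rho$. Since $\rho\ge1-\sqrt q>\frac{1-k}{1+k}$, this also ensures $s\omega<K$.

---

**Algorithm 1.** Elliptic partitioned descent (EPD)

**Input:** Products with $A$, the gradient $\nabla g$, the parameters $\ell,L,\beta,s$, and $x_0\in\mathbb R^d$.

**Body:** Enlarge $L$ if necessary and compute (2.4) and (2.5). With $x$ always given by (2.1), repeat for $n=1,2,\dots$:

- *Gradient stage.* If $n=1$, set $y=w=x_0$, $u=\nabla g(x_0)$, $v=Bx_0$ and $z=x_0-u/\beta$. Otherwise compute
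$$
y=(1-\rho^2)x+\rho^2(z+u/\beta),\qquad e=\nabla g(y)-u,
$$
and update $(z,u,v)\leftarrow(y-\nabla g(y)/\beta,\ u+c_ue,\ v+c_ve)$.
- *Internal stages.* For $j=1,\dots,s$, compute
$$
w^+=x+\frac{a_{j-1}}{a_j}\Big(w-x-\frac2M(Bw-v)\Big),\qquad
\Delta=-\frac{a_j(Bw^+-v)+a_{j-1}(Bw-v)}{\chi_j},
$$
and update $(w,u,v)\leftarrow(w^+,\ u+\nu_j\Delta,\ v+\mu_j\Delta)$.
- Set $x_n=x$.

**Output:** The last iterate $x_n$.

---

Storing $Bw$, we perform $n$ steps with $n$ gradients and $sn$ products, apart from $Bx_0$, which is free when $x_0=0$. No inner products are needed.

## 3 Strongly convex quadratics

We compare EPD with all deterministic methods that access (1.1) through two kinds of calls. An $A$-call returns $Ay$, and a $g$-call returns $g(y)$ and $\nabla g(y)$. Query points and the output may be arbitrary functions of earlier answers, so no linear span assumption is made.

An *$(n,s)$-method* makes at most $n$ $g$-calls and at most $sn$ $A$-calls, in an order prescribed in advance. The order need not be periodic. If it may also depend on the answers, we call it *adaptive*.

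**Proposition 1.** *Let $n,s\ge1$. For every $(n,s)$-method there is a problem (1.1), with $g$ quadratic and $\|\nabla f(0)\|=\ell$, on which the output $\hat x$ satisfies*
$$
\|\hat x-x_*\|\ge\frac{\kappa-1}{2\kappa}\,\sigma_s^{\,n}.
$$
*For adaptive orders, the same holds with $\sigma_1^{\,s}$ in place of $\sigma_s$.*

Since $\sigma_1^2=c_{opt}(\kappa)$, the second assertion is the classical Chebyshev bound. The first is stronger for $s\ge2$, because strict concavity of $\psi$ gives $\sigma_s>\sigma_1^s$. In the hard problem, $A$ is tridiagonal and $\nabla^2g$ is block diagonal, with blocks ending where the method evaluates $\nabla g$. The perturbation then slows convergence while its later gradients reveal no new direction.

## 4 Convex perturbations of arbitrary size

The next result replaces Proposition 3 of [1] and has no smallness condition.

**Proposition 2.** *For all $\beta>0$ and $n,s\ge1$, the iterates of EPD satisfy*
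$$
\|x_n-x_*\|\le\sqrt8\,\rho^n\,\frac{\|\nabla f(x_0)\|}{\ell},\qquad
f(x_n)-f(x_*)\le4(L+\beta)\,\rho^{2n}\,\frac{\|\nabla f(x_0)\|^2}{\ell^2}.
$$

Let $E(n,s)$ be the infimum, over $(n,s)$-methods, of the worst error $\|\hat x-x_*\|$ on problems (1.1) of any dimension with $\|\nabla f(0)\|\le\ell$. Our main result is that EPD is optimal.

**Proposition 3.** *For all $0<\ell<L$, $\beta>0$ and $n,s\ge1$,*
$$
\frac{\kappa-1}{2\kappa}\,\rho^n\le E(n,s)\le\sqrt8\,\rho^n .
$$
*For adaptive orders, the lower bound holds with $\max\{1-\sqrt q,\sigma_1^s\}$ in place of $\rho$.*

Normalising by the initial distance or function gap would change only factors independent of $n$. In the terminology of [1], the optimal effective rate per product is therefore $\rho^{2/s}$.

**Proposition 4.**

1. *The equality $\rho^{2/s}=c_{opt}(\kappa)$ holds if and only if $s=1$ and $\ell+\beta\le(\sqrt L+\sqrt\ell)^2/4$.*
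2. *The equality $\rho=1-\sqrt q$ holds if and only if*
$$
s\ge s_*:=\frac1\omega\operatorname{sn}^{-1}\Big(\frac{\sqrt{L/(L+\beta)}}{2-\sqrt q}\Big).
$$
*Moreover, $s_*\sim\frac\pi6\sqrt{L/\beta}$ as $\ell/\beta\to0$ and $\beta/L\to0$.*
3. *In all cases, $\rho\le\max\{1-\sqrt q,\ \sigma_1^{0.85s}\}$.*

Thus EPD has the optimal rate even among adaptive orders when $s=1$ or $s\ge s_*$. For the remaining $s$, it achieves at least $85\%$ of the exponent of any method with an adaptive order.

## 5 Numerical examples

The following figures are evaluations of worst-case formulas rather than experiments.

**A small perturbation.** Take $\beta=\ell/2$, and choose $s=\lceil\sqrt{(\kappa-1)\eta/2}\,\rceil$ with $\eta=1.17$, as in [1]. For large $\kappa$, the analysis of PRKCD gives a distance factor of about $0.76$ per step. At the same cost, (1.2) gives about $0.24$.

**A large perturbation.** Take $\ell=1$, $L=10^4$ and $\beta=99$, which lies outside the range of [1]. Here $s_*\approx5.5$.

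| $s$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Optimal factor $\rho$ | 0.9802 | 0.9610 | 0.9425 | 0.9249 | 0.9084 | 0.9000 |
| Unperturbed factor $\sigma_1^s$ | 0.9802 | 0.9608 | 0.9418 | 0.9231 | 0.9048 | 0.8869 |

The triple momentum factor is $0.9900$ at the cost of the first column. With these $\ell$ and $L$, the first column remains unchanged for all $\beta\le2549$.

## 6 Conclusion

The best rate for (1.1) with $s$ products per gradient is (1.2), and a short explicit recurrence attains it. The lower bounds concern deterministic methods in sufficiently high dimension. We have not determined whether an adaptive order of calls helps when $1<s<s_*$, nor have we analysed rounding errors in the internal stages.

## Appendix A. Proof of the main results

For $\Lambda>0$, put $h_\Lambda(t)=t-t^2/\Lambda$. For consecutive weights $a=a_{j-1}$ and $a'=a_j$, we drop the index in (2.4) and write
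$$
\tau=aa',\quad Z=\tfrac M4(a'-a)^2,\quad P=\tfrac M4(a'^2-a^2),\quad N=h_\beta(\nu)=\tfrac\beta4(1-\tau^2).
$$
Lemma A.1 below gives $Z=\tau\ell-\frac12(1-\tau)\nu$ and $|N|<P$. Since $N=\frac12(1+\tau)\nu$, it follows that
$$
Z+N=-\tau\mu,\qquad N-Z=\nu-\tau\ell,\qquad a\chi=P+N>0. \tag{A.1}
$$

### Proof of Proposition 1

In this proof $L$ is not enlarged.

*Step 1: from a chain of cells to matrices.* Suppose $X_i\ge0$ and $\sum_iX_ih_\Lambda(t_i)=0$. Then the vectors $\xi=(\sqrt{X_i})_i$ and $p=(t_i\sqrt{X_i})_i$ satisfy $\|p\|^2=\Lambda\langle p,\xi\rangle$. Hence $S=\Lambda pp^T/\|p\|^2$, or $S=0$ if $p=0$, satisfies
$$
0\preceq S\preceq\Lambda I,\qquad S\xi=p. \tag{A.2}
$$

A *cell* consists of masses $X^-,X^+\ge0$, with $X=X^-+X^+>0$, and real numbers $\mu^-,\mu^+,\nu$. Define its
$$
\text{inflow}=-X^-h_M(\mu^-),\qquad \text{outflow}=X^+h_M(\mu^+),\qquad \text{surplus}=Xh_\beta(\nu).
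$$
Call it *balanced* if $(\ell+\nu)X+\mu^-X^-+\mu^+X^+=0$.

Consider cells $0,\dots,m$ with $X_0^-=X_m^+=0$. Assume that each outflow equals the next inflow, and that the cells are partitioned into consecutive blocks of total surplus zero. Let $\xi=(\sqrt{X_j})_j$. Applying (A.2) to each block gives a block diagonal matrix $0\preceq H\preceq\beta I$ with $(H\xi)_j=\nu_j\xi_j$.

Next take orthonormal vectors $e_j^\pm$ and define the isometry
$$
We_j=\sqrt{X_j^-/X_j}\;e_j^-+\sqrt{X_j^+/X_j}\;e_j^+ .
$$
The coordinates of $W\xi$ are $(X_j^\pm)^{1/2}$. As the flows match, (A.2) applies on each pair $(e_j^+,e_{j+1}^-)$. This gives $0\preceq\Pi\preceq MI$, block diagonal over these pairs, such that $\Pi W\xi$ has coordinates $\mu_j^\pm(X_j^\pm)^{1/2}$. The matrix $\hat B=W^T\Pi W$ is tridiagonal and satisfies
$$
0\preceq\hat B\preceq MI,\qquad (\hat B\xi)_j=\frac{\mu_j^-X_j^-+\mu_j^+X_j^+}{\xi_j},\qquad \hat B_{j,j+1}=0\ \text{ if }X_j^+=0 .
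$$
In particular, $(\ell I+\hat B+H)\xi$ vanishes at every balanced cell.

*Step 2: blocks.* For each integer $t\ge1$ and each $J>0$, we construct a block of balanced cells with matching flows, total surplus zero, inflow $J$ and outflow $\sigma_t^2J$.

Suppose first that $t\omega<K$. Use the weights of Section 2 with $s=t$. For $j=1,\dots,t$, let cell $j$ have $\nu=\nu_j$ and
$$
\mu^\pm=(-Z\pm P)/\tau,\qquad X^\pm=\lambda_j(P\mp N),
$$
where $\lambda_j>0$ is a scale factor. Both masses are positive. The mass-weighted mean of $\mu^\pm$ is $-(Z+N)/\tau=\mu_j$, so the cell is balanced.

Since $\mu^-=\frac M2(1-a'/a)$ and $\mu^+=\frac M2(1-a/a')$, we have $h_M(\mu^-)=-P/a^2$ and $h_M(\mu^+)=P/a'^2$. Both flows are therefore positive. Choose the $\lambda_j$ successively so that cell $j$ has inflow $J_{j-1}$, where $J_0=J$ and $J_j$ is its outflow. Then
$$
\frac{a_j^2J_j}{a_{j-1}^2J_{j-1}}=\frac{P-N}{P+N},\qquad \text{surplus of cell }j=a_{j-1}^2J_{j-1}-a_j^2J_j .
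$$
The reflection $j\mapsto t+1-j$ replaces $(a,a')$ by $(1/a',1/a)$ and reverses the sign of $N/P$. The ratios above thus have product one. Hence the total surplus is zero, and $J_t=(a_0^2/a_t^2)J=\sigma_t^2J$.

Now suppose that $t\omega\ge K$, so that $\sigma:=\sigma_t=\frac{1-k}{1+k}$. Since $m_Am_g=1/(1-k^2)$, we have $(1+\sigma)^2=4\sigma m_Am_g$. Whenever $\mu+\nu=-\ell$,
$$
-\ell\,[\sigma h_M(\mu)+h_\beta(\nu)]=\sigma m_A\mu^2+(1+\sigma)\mu\nu+m_g\nu^2=m_g\Big(\nu+\frac{1+\sigma}{2m_g}\mu\Big)^2 .
$$
As $\frac{1+\sigma}{2m_g}<1$, this vanishes at a pair $(\mu,\nu)$ with $\mu<0$. Exchanging the roles of $M$ and $\beta$ gives a pair with $\mu'+\nu'=-\ell$, $\nu'<0$ and $h_M(\mu')=-\sigma h_\beta(\nu')$. The block now consists of two balanced cells:

- The first has $X^+=0$ and parameters $\mu^-=\mu$ and $\nu$. Scaled to inflow $J$, it has surplus $\sigma J$.
- The second has $X^-=0$ and parameters $\mu^+=\mu'$ and $\nu'$. Scaled to surplus $-\sigma J$, it has outflow $\sigma^2J$.

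The flow between them is zero, and $\hat B$ does not couple them.

*Step 3: the hard problem.* By adding dummy calls, assume there are exactly $n$ $g$-calls. Let $t_i$ count the $A$-calls after the $i$th $g$-call and before the next one or the output. Form the following chain.

- Cell $0$ has $X^-=0$, $\nu=0$, $\mu^+=\ell M/(L+\ell)$ and $\sqrt X=(L+\ell)/(2L)$. Thus $(\ell+\mu^+)\sqrt X=\ell$, and its outflow is $\ell M/(4L)$.
- The blocks of Step 2 for $t_1,\dots,t_n$ follow. A block is empty if $t_i=0$, and $\sigma_0=1$.
- The last cell $m$ has $X^+=0$, $\nu=0$ and $\mu^-=-\ell$. It is balanced, and its inflow is $X_m\ell L/M$.

The two end cells are blocks by themselves. Matching flows and using that $\psi$ is concave and nondecreasing, with $\sum t_i\le sn$, we obtain
$$
\xi_m=\frac M{2L}\prod_{i=1}^n\sigma_{t_i}\ge\frac{\kappa-1}{2\kappa}\,\sigma_s^n .
$$
Put $\hat g(x)=\frac12x^THx-\ell\langle e_0,x\rangle$. By Step 1, $(\ell I+\hat B+H)\xi=\ell e_0$, so $\xi$ is the minimiser for the data $(\ell I+\hat B,\hat g)$.

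Starting from the zero subspace, no coordinate is reached before the first $g$-call, which reaches only $e_0$. Suppose that after the $i$th $g$-call nothing beyond block $i-1$ has been reached. The next $t_i$ products cannot pass block $i$, because it either has $t_i$ cells or has two cells not coupled by $\hat B$. The following $g$-call cannot pass it either, because $H$ is block diagonal. Hence $e_m$ is never reached, and Lemma A.2 gives the claim.

For adaptive orders, use $sn$ blocks with $t=1$. Then every $\nu$ is zero and $H=0$, so $e_m$ is not reached in any order of calls. ∎

### Proof of Proposition 2

Subtract $x_*$ from $x,y,w$, subtract $\nabla g(x_*)$ from $u$ and $Bx_*$ from $v$, and subtract $x_*-\nabla g(x_*)/\beta$ from $z$. The resulting vectors obey Algorithm 1 for the function $g(x_*+\cdot)-g(x_*)-\langle\nabla g(x_*),\cdot\rangle$. We may therefore assume $x_*=0$, $g(0)=0$ and $\nabla g(0)=0$.

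The inequality $\rho\ge1-\sqrt q$ is equivalent to $\epsilon\ge0$, and also to
$$
\beta(1-\rho)^2\le\ell\rho(2-\rho). \tag{A.3}
$$
Moreover, $\delta-m_A\epsilon=m_Am_g\rho(2+\rho)+m_A-(1+\rho)^2>0$ because $m_A,m_g>1$. Hence $0\le m_A\epsilon<\delta$.

Define
$$
G_A=\langle v,x-v/M\rangle,\qquad G_g=\langle u,x-u/\beta\rangle,
$$
$$
Q=\langle Bw,w-Bw/M\rangle,\qquad D=g(y)-\tfrac1{2\beta}\|\nabla g(y)\|^2,
$$
and
$$
\Phi(\lambda)=\lambda(Q-G_A)+D-G_g .
$$
We use the standard inequality [11, Theorem 2.1.5]
$$
g(y_1)\ge g(y_2)+\langle\nabla g(y_2),y_1-y_2\rangle+\tfrac1{2\beta}\|\nabla g(y_1)-\nabla g(y_2)\|^2. \tag{A.4}
$$
It gives $D\ge0$, while $0\preceq B\preceq MI$ gives $Q\ge0$. A superscript $+$ denotes the value after the stage under discussion.

*Step 1: an internal stage satisfies $\Phi^+(a'^2)=\Phi(a^2)$.* The definitions of $\Delta$ and $w^+$ give
$$
B(a'w^++aw)=(a+a')v-\chi\Delta,
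$$
$$
(I-B/M)(a'w^+-aw)=(a'-a)(x-v/M)+\chi\Delta/M .
$$
Take the inner product of these identities. The mixed terms on the left cancel because $B(I-B/M)$ is symmetric, so
$$
a'^2Q^+-a^2Q=(a'^2-a^2)G_A+\chi\Big\langle\Delta,\frac{2a'}Mv-(a'-a)x\Big\rangle-\frac{\chi^2}M\|\Delta\|^2. \tag{A.5}
$$
Since $x^+=x+\Delta$, $1-2\nu/\beta=\tau$ and $u=-\ell x-v$, we also have
$$
\begin{aligned}
G_A^+-G_A&=\langle\Delta,\mu x+(1-2\mu/M)v\rangle+h_M(\mu)\|\Delta\|^2,\\
G_g^+-G_g&=\langle\Delta,(\nu-\tau\ell)x-\tau v\rangle+N\|\Delta\|^2 .
\end{aligned}
$$
By (A.1), the coefficients of $\langle\Delta,v\rangle$, $\langle\Delta,x\rangle$ and $\|\Delta\|^2$ in $a'^2(G_A^+-G_A)+G_g^+-G_g$ are, respectively,
$$
a'^2-\tau-\frac{2a'^2\mu}M=\frac{2a'\chi}M,\qquad (a'^2-\tau)\mu-2Z=-(a'-a)\chi,
$$
$$
(a'^2-\tau)\mu-Z-\frac{a'^2\mu^2}M=-\frac{\chi^2}M .
$$
They agree with those in (A.5). Since $D$ is unchanged, the claim follows.

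*Step 2: for $n>1$, the gradient stage satisfies $\Phi^+(\rho)\le\rho^2\Phi(1/\rho)$.* We combine the two inequalities used in the analysis of triple momentum and ITEM [5, 9]. With $p=\nabla g(y^+)=u+e$, inequality (A.4) at $(0,y^+)$ and at $(y,y^+)$ reads
$$
D^+\le\langle p,z^+\rangle,\qquad D^+-D\le\langle p,z^+-z\rangle .
$$
Add these with weights $1-\rho^2$ and $\rho^2$. Since $z^+-\rho^2z=(1-\rho^2)(x-u/\beta)-e/\beta$, using (2.1) we get
$$
\ell(D^+-\rho^2D)\le\ell(1-\rho^2)G_g-\langle e,b\rangle-(m_g-1)\|e\|^2,
$$
where $b=(1-\rho^2)v+(2m_g(1-\rho)+\epsilon)u$. Also by (2.1),
$$
-\ell(\rho G_A+G_g)=R(v,u):=\rho m_A\|v\|^2+(1+\rho)\langle u,v\rangle+m_g\|u\|^2 .
$$
Consequently,
$$
\ell\,[\Phi^+(\rho)-\rho^2\Phi(1/\rho)]\le R(v+c_ve,u+c_ue)-R(v,u)-\langle e,b\rangle-(m_g-1)\|e\|^2 .
$$
The coefficients (2.5) solve
$$
2\rho m_Ac_v+(1+\rho)c_u=1-\rho^2,\qquad (1+\rho)c_v+2m_gc_u=2m_g(1-\rho)+\epsilon,
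$$
so the terms linear in $e$ cancel. The same equations give
$$
R(c_v,c_u)=m_g(1-\rho)^2+(1-\rho)\epsilon+\rho m_A\epsilon^2/\delta .
$$
As $m_g-1=m_g(1-\rho)^2+\epsilon$, what remains is $-\rho\epsilon(1-m_A\epsilon/\delta)\|e\|^2\le0$.

*Step 3: initialisation.* Let $r=\nabla f(x_0)$. After the first gradient stage, $x_0-x=r/\ell$ and $Q-G_A=\langle v,r\rangle/\ell$. Also $D\le\langle u,z\rangle$, so $D-G_g\le\langle u,r\rangle/\ell$. Since $u+v=r-\ell x_0$ and $\langle x_0,r\rangle\ge0$,
$$
\ell\,\Phi(\rho)\le\rho\|r\|^2+(1-\rho)\|u\|\|r\| .
$$
Strong convexity gives $\|x_0\|\le\|r\|/\ell$. Therefore
$$
\|u\|\le\frac\beta\ell\|r\|,\qquad \|u\|^2\le\beta\langle u,x_0\rangle\le\beta\langle r,x_0\rangle\le\frac\beta\ell\|r\|^2 .
$$
If $\rho\le\frac12$, the first bound and (A.3) give $(1-\rho)\|u\|\le3\rho\|r\|$. If $\rho\ge\frac12$, the second bound and (A.3) give $(1-\rho)\|u\|\le\|r\|\le2\rho\|r\|$. In both cases $\Phi(\rho)\le4\rho\|r\|^2/\ell$.

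*Step 4: conclusion.* Recall that $a_0^2=\rho$ and $a_s^2=1/\rho$. By Steps 1–3, at the end of step $n$ we have $\rho\,\Phi(1/\rho)\le4\rho^{2n}\|r\|^2/\ell$. On the other hand, dropping nonnegative terms and using (2.1) and (A.3),
$$
\rho\,\Phi(1/\rho)\ge\ell\|x\|^2+(1-\rho)\langle u,x\rangle+\frac\rho\beta\|u\|^2\ge\Big(\ell-\frac{\beta(1-\rho)^2}{4\rho}\Big)\|x\|^2\ge\frac\ell2\|x\|^2 .
$$
This proves the distance bound. The function bound follows because $f$ is $(L+\beta)$-smooth with the original $L$. ∎

### Proof of Proposition 3

The upper bound is Proposition 2 with $x_0=0$. By Proposition 1, it remains to prove the lower bound $\frac12(1-\sqrt q)^n$ for $n$ $g$-calls in any order. We take $\hat B=0$ and adapt the construction of Drori and Taylor [6] to our normalisation.

Define positive numbers $\xi_j\le b_j$ for $0\le j\le n$ as follows. Let $b_0=1$ and $\xi_0=(1+q)/2$. For $j\ge1$, require
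$$
\xi_jb_j=\tfrac14(1-q)^2(1-\sqrt q)^{2j-2},
$$
with $\xi_j=\sqrt q\,b_j$ for $j<n$ and $\xi_n=b_n$. Then
$$
\xi_{j+1}b_{j+1}=(b_j-\xi_j)(\xi_j-qb_j),\qquad 0\le j<n. \tag{A.6}
$$
Set $p_j=-\ell(\xi_0,\dots,\xi_{j-1},b_j,0,\dots,0)$, $c_0=0$ and $c_{j+1}=c_j+\ell^2b_j(b_j-\xi_j)/\beta$. For $\lambda$ in the unit simplex, write $p(\lambda)=\sum_j\lambda_jp_j$, and define
$$
\hat g(x)=\max_\lambda\Big\{\langle p(\lambda),x\rangle-\frac{\|p(\lambda)\|^2}{2\beta}-\sum_j\lambda_jc_j\Big\}.
$$
This is the conjugate of a $1/\beta$-strongly convex function. It is therefore convex and $\beta$-smooth, with gradient $p(\lambda)$ at any maximiser $\lambda$.

Let $x\in\operatorname{span}(e_0,\dots,e_{j-1})$ with $j<n$. Given $\lambda$, move the weight $\zeta=\sum_{i>j}\lambda_i$ to index $j$. The coordinates of $p(\lambda)$ below $j$ are unchanged, and those above $j$ become zero. The square of coordinate $j$ grows by at most $2\zeta\ell^2b_j(b_j-\xi_j)$, whereas $\sum\lambda_ic_i$ falls by at least $\zeta(c_{j+1}-c_j)$. The objective therefore does not decrease. Hence $\nabla\hat g(x)\in\operatorname{span}(e_0,\dots,e_j)$, and $\nabla\hat g(0)=p_0$ has norm $\ell$.

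At $x=\xi$ and the vertex $\lambda_n=1$, the partial derivative of the objective in $\lambda_j$ is $m_g\langle p_j,\xi\rangle-c_j$. By (A.6) and $m_gq=\ell/\beta$, consecutive derivatives differ by
$$
m_g\ell\,[(b_j-\xi_j)\xi_j-b_{j+1}\xi_{j+1}]-(c_{j+1}-c_j)=0 .
$$
By concavity this vertex is a maximiser. Thus $\nabla\hat g(\xi)=-\ell\xi$, and $\xi$ minimises $\frac\ell2\|x\|^2+\hat g(x)$. The $n$ $g$-calls do not reach $e_n$, so Lemma A.2 bounds the error below by $\xi_n=\frac12(1+\sqrt q)(1-\sqrt q)^n$. ∎

### Proof of Proposition 4

For $s\ge2$ we have $\rho\ge\sigma_s>\sigma_1^s$. For $s=1$, the condition $1-\sqrt q\le\sigma_1$ is $q^{-1/2}\le(\sqrt\kappa+1)/2$. This proves part 1.

Next, $\sigma_s\le1-\sqrt q$ is equivalent to $k\operatorname{sn}(\min\{s\omega,K\})\ge\sqrt q/(2-\sqrt q)$. As $\sqrt q/k=\sqrt{L/(L+\beta)}$, this is $s\ge s_*$. In the stated limit, $k\to0$, $\omega\sim\sqrt{\beta/L}$ and $s_*\omega\to\arcsin\frac12$. This proves part 2.

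For part 3 we may assume $s<s_*$. Then $\operatorname{sn}(s\omega)\le1/(2-k)$, whence
$$
\frac{\operatorname{cn}^2(s\omega)}{\operatorname{dn}^2(s\omega)}\ge\frac{(2-k)^2-1}{(2-k)^2-k^2}=\frac{3-k}4>\frac12 .
$$
Since $\operatorname{sn}''=-\operatorname{sn}\,(\operatorname{dn}^2+k^2\operatorname{cn}^2)$, formula (2.3) shows that $\psi'$ is concave on $[0,K]$. The trapezoidal bound and $\psi(\omega)\le k\omega$ now give
$$
\psi(s\omega)\ge\tfrac12(1+2^{-1/2})\,ks\omega\ge0.85\,s\,\psi(\omega).\qquad∎
$$

**Lemma A.1.** *If $s\omega<K$, consecutive weights $a,a'$ satisfy (2.2) and $\beta|1-a^2a'^2|<M(a'^2-a^2)$.*

*Proof.* Write $\phi=\log a=\psi(\theta-\omega)$ and $\phi'=\log a'=\psi(\theta+\omega)$, where $|\theta|<K-\omega$. Let $\mathsf s,\mathsf c,\mathsf d$ be the values of $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ at $\theta$, let $\mathsf s_0,\mathsf c_0,\mathsf d_0$ be those at $\omega$, and put $k'^2=1-k^2$. The definitions of $k$ and $\omega$ give
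$$
Mk^2\mathsf s_0^2=\ell\,\mathsf d_0^2,\qquad \beta k^2\mathsf c_0^2=\ell k'^2. \tag{A.7}
$$
By the addition theorem [12, Chapter 22], the sum and product of $\operatorname{sn}(\theta+\omega)$ and $\operatorname{sn}(\theta-\omega)$ are
$$
\frac{2\mathsf s\mathsf c_0\mathsf d_0}{1-k^2\mathsf s^2\mathsf s_0^2}\qquad\text{and}\qquad\frac{\mathsf s^2-\mathsf s_0^2}{1-k^2\mathsf s^2\mathsf s_0^2}.
$$
Hence $\tanh(\phi'+\phi)=2k\mathsf s\mathsf c_0\mathsf d_0/(\mathsf d_0^2+k^2\mathsf s^2\mathsf c_0^2)$. Halving the argument, and then exchanging $\theta$ and $\omega$, gives
$$
\tanh\frac{\phi'+\phi}2=\frac{k\mathsf s\mathsf c_0}{\mathsf d_0},\qquad \tanh\frac{\phi'-\phi}2=\frac{k\mathsf s_0\mathsf c}{\mathsf d}.
$$
Put $\Gamma=\mathsf d_0^2-k^2\mathsf s^2\mathsf c_0^2=\mathsf d^2-k^2\mathsf s_0^2\mathsf c^2=\mathsf c^2\mathsf d_0^2+k'^2\mathsf s^2>0$. By (A.7),
$$
M\sinh^2\frac{\phi'-\phi}2+\beta\sinh^2\frac{\phi'+\phi}2=\frac{Mk^2\mathsf s_0^2\mathsf c^2+\beta k^2\mathsf c_0^2\mathsf s^2}{\Gamma}=\ell,
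$$
which is (2.2).

The asserted inequality is $\beta|\sinh(\phi'+\phi)|<M\sinh(\phi'-\phi)$. The two hyperbolic sines equal $2k\mathsf s\mathsf c_0\mathsf d_0/\Gamma$ and $2k\mathsf s_0\mathsf c\mathsf d/\Gamma$. By (A.7), the inequality becomes
$$
k'^2|\mathsf s|\,\mathsf s_0<\mathsf c\,\mathsf d\,\mathsf c_0\mathsf d_0 .
$$
Equality holds at $|\theta|=K-\omega$, where $(|\mathsf s|,\mathsf c,\mathsf d)=(\mathsf c_0,k'\mathsf s_0,k')/\mathsf d_0$. The left side increases strictly with $|\theta|$ and the right side decreases, which proves the claim. ∎

The last lemma is the resisting oracle argument of Nemirovsky and Yudin [13], written for two oracles. Let $V_i=\operatorname{span}(e_0,\dots,e_i)\subset\mathbb R^{m+1}$ and $V_{-1}=\{0\}$.

**Lemma A.2.** *Let $(\ell I+\hat B,\hat g)$ be admissible data on $\mathbb R^{m+1}$ with minimiser $\xi$, and consider a deterministic method making at most $T$ calls. Suppose there are indices $-1=i_0\le i_1\le\dots<m$, with $i_t$ determined by the types of the first $t$ calls, such that the map of call $t$, namely $\hat B$ or $\nabla\hat g$, sends $V_{i_{t-1}}$ into $V_{i_t}$. Then on some problem (1.1) with $\|\nabla f(0)\|=\|\nabla\hat g(0)\|$, the error of the method is at least $|\xi_m|$.*

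*Proof.* Take $d\ge m+T+2$, $A=\ell I+U\hat BU^T$ and $g(x)=\hat g(U^Tx)$, where $U$ has orthonormal columns $U_0,\dots,U_m$. These data are admissible, $x_*=U\xi$ and $\nabla f(0)=U\nabla\hat g(0)$.

Choose the columns during the run. On receiving the $t$th query $y_t$, choose those with indices in $(i_{t-1},i_t]$ orthogonal to the earlier columns and to $y_1,\dots,y_t$. At the end, choose the remaining columns orthogonal to the earlier ones, to all queries and to the output $\hat x$.

Then $U^Ty_t\in V_{i_{t-1}}$, so the $t$th answer depends only on columns already chosen. All answers are therefore consistent with the final problem. Since $U_m\perp\hat x$, we obtain $\|\hat x-x_*\|\ge|\xi_m|$. ∎
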